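\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\rl}{\rightleftharpoons}
\newcommand{\ded}{\Vdash}
\newcommand{\dedm}{\Vdash_{\min}}
\newcommand{\fire}{\mathit{fire}}
\newcommand{\viol}{\mathit{viol}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\bx}{\hfill$\Box$}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1: }}

\title{Deduction of Matching Dependencies with Arbitrary Attribute Values:
Undecidability and the Pair-Preserving Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching dependencies (MDs) were designed so that new matching rules can be deduced from given ones, and under their original semantics this takes polynomial time. Gardezi, Bertossi and Kiringa revised that semantics: values change only when an MD calls for it, and a match can be undone by a later update. We ask which matches their cleaning process guarantees on every database. We prove that this deduction problem is undecidable, over resolved instances and over minimally resolved instances. Thirteen MDs suffice, with equality as the only comparison and with every enforcement ending after two updates. For non-interacting MDs, which need one update, the problem is in polynomial time. For pair-preserving MDs, with arbitrary cycles and uninterpreted similarity operators, deduction over resolved instances is PSPACE-complete. The same holds over minimally resolved instances for the pair-preserving sets that merge near-duplicates. Finally, for pair-preserving sets in which no MD matches an attribute that it tests for equality, one can decide in polynomial time whether all the given MDs are guaranteed over resolved instances.
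\end{abstract}

\section{Introduction}

Entity resolution finds the records that describe the same object and reconciles their values. {\em Matching dependencies} (MDs) \cite{Fan08,Fan09} specify this task by rules: when two tuples are similar on some attributes, they must be made equal on some others. A main reason for writing such rules declaratively is that one can reason about them before seeing any data. Fan et al.\ say that an MD $\varphi$ is {\em deduced} from a set $M$ if cleaning any database with $M$ also carries out the matches that $\varphi$ asks for. They decide deduction in polynomial time, use it to derive matching keys \cite{Fan09}, and give a sound and complete inference system for it \cite{Fan11}.

Gardezi, Bertossi and Kiringa \cite{GBK} observed two defects of the underlying semantics. It forces updates whose only purpose is to preserve similarities, and it permits updates to data that are already clean. In their revision, MDs are enforced in steps, and a step changes a value only if an unresolved match calls for it. The stable outcomes are the {\em resolved instances}. Those with the fewest changed values are the {\em minimally resolved instances} (MRIs). As they point out, the initial and the final instance, taken as a pair, need no longer satisfy the MDs. In fact a match can be made and then undone.

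\begin{example}\label{ex:intro}
Let $M$ consist of
\begin{align*}
m_1&:\ P[\mathit{SSN}]=P[\mathit{SSN}]\ \to\ P[\mathit{Phone}]\rl P[\mathit{Phone}],\\
m_2&:\ P[\mathit{Phone}]=P[\mathit{Phone}]\ \to\ P[\mathit{City}]\rl P[\mathit{City}].
\end{align*}
\begin{center}
\begin{tabular}{l|c|c|c|}
$P$ & SSN & Phone & City\\ \hline
$t_1$ & 1 & 555 & Ottawa\\
$t_2$ & 1 & 777 & Ottawa\\
$t_3$ & 1 & 777 & Ottawa\\
$t_4$ & 2 & 555 & Halifax
\end{tabular}
\end{center}
The first step can give $t_1$ the phone 777, by $m_1$, and the city Halifax, by $m_2$. The second step can then restore Ottawa, by $m_2$ applied to $t_1$ and $t_2$. The result differs from the input in one value and is the only MRI. In it $t_1$ and $t_4$ have different cities, although $m_2$ asked for them to be matched. \bx
\end{example}

So a set of MDs need not guarantee even its own members, and one would like to know what it does guarantee. Later work on this semantics has studied the data complexity of query answering \cite{GB11,BG13a,BG13b}. To our knowledge its deduction problem has not been studied. We obtain the following results.

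\begin{enumerate}
\item Deduction is undecidable, over resolved instances and over MRIs. This holds for sets of at most thirteen MDs that use only equality and always reach a stable instance in two steps, even when $\varphi\in M$. Hence no effective inference system is sound and complete. Two steps is the least possible in the following sense: for non-interacting sets, which are enforced in one step, deduction is in polynomial time.

\item For {\em pair-preserving} MDs \cite{BG13a}, in which an attribute is always compared and matched with the same partner, we determine the histories that two tuples can have inside an arbitrarily large database. It follows that deduction over resolved instances is PSPACE-complete. Cycles are unrestricted, and similarity operators are uninterpreted, as in \cite{Fan09}.

\item If, in addition, no MD matches an attribute that it tests for equality, deduction over resolved instances has a closure formula. Whether {\em all} members of $M$ are deduced can then be decided in polynomial time, although the question for {\em one} given member is PSPACE-complete.

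\item Deduction over MRIs coincides with deduction over resolved instances for pair-preserving sets that {\em merge near-duplicates}. These include the acyclic ones, and those that test no changeable attribute for equality.
\end{enumerate}

Some of our tools are classical. Implication of functional dependencies (FDs) can be tested on two tuples \cite{SDPF}, and it becomes undecidable when inclusion dependencies are added \cite{CV,Mit}. MDs resemble FDs and have no existential quantifier. Our reduction obtains the effect of one from the requirement that every change be justified by other tuples. It also uses Post's observation that the steps of a deterministic machine can be read in both directions \cite{Post}. The analysis of pair-preserving MDs adapts the direct products used for Armstrong relations \cite{Fagin} to sequences of updates.

Section \ref{sec:pre} recalls the semantics. Section \ref{sec:ded} defines deduction and treats non-interacting sets. Section \ref{sec:und} presents the undecidability result. Sections \ref{sec:pp} and \ref{sec:mri} deal with pair-preserving MDs, and Section \ref{sec:con} concludes. All proofs are in the appendix.

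\section{Preliminaries}\label{sec:pre}

An instance is a finite set of tuples over an infinite domain. Tuples carry identifiers that are never updated, so distinct tuples may hold the same values. A {\em position} is a pair $(t,A)$ of a tuple and one of its attributes. An MD has the form
\[
\bigwedge_i R[A_i]\ \theta_i\ S[B_i]\ \to\ \bigwedge_k R[C_k]\rl S[E_k],
\]
where the predicates $R$ and $S$ may coincide. Each $\theta_i$ is equality or a similarity operator. An {\em interpretation} assigns a reflexive and symmetric relation on the domain to each similarity operator.

Fix a finite set $M$ of MDs. An attribute is {\em changeable} if it occurs on some right-hand side. The {\em MD-graph} has an edge from $m$ to $m'$ if an attribute occurs both on the right of $m$ and on the left of $m'$. The set $M$ is {\em non-interacting} if this graph has no edge, and {\em acyclic} if it has no cycle or loop.

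If $s\in R$ and $t\in S$ satisfy the left-hand side of an MD of $M$ in an instance $D$, we say that the positions $(s,C_k)$ and $(t,E_k)$ are {\em linked} in $D$, for every $k$. The {\em components} of $D$ are the connected components of this undirected graph on positions. A component is {\em constant} if all its positions hold the same value. The values called modifiable in \cite{GBK} are exactly those in non-constant components. The semantics of that paper can therefore be stated as follows.

\begin{definition}\label{def:step} \cite{GBK}
For instances with the same tuple identifiers, $D\mapsto D'$ is a {\em step} if
\begin{enumerate}
\item positions that are linked in $D$ hold equal values in $D'$, and
\item every position in a constant component of $D$ keeps its value.
\end{enumerate}
A {\em chase} is a finite sequence of steps. An instance is {\em stable} if all its components are constant. A {\em resolved instance} of $D$ is a stable instance reached from $D$ by a chase. An {\em MRI} of $D$ is a resolved instance that differs from $D$ in the fewest positions. \bx
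\end{definition}

We use two facts from \cite{GBK}. Every instance has a resolved instance, and hence an MRI. If $M$ is non-interacting, the links never change, and the MRIs are obtained by giving each component one of its most frequent values.

\section{Deduction under the Revised Semantics}\label{sec:ded}

We take the definition of \cite{Fan09} and substitute the clean instances of Definition \ref{def:step}. As in \cite{GBK}, similarities are not required to persist. It is enough to consider conclusions that match one pair of attributes.

\begin{definition}\label{def:ded}
Let $\varphi$ be an MD with right-hand side $R[C]\rl S[E]$. We write $M\ded\varphi$ if the following holds for every interpretation and every instance $D$: whenever $s\in R$ and $t\in S$ satisfy the left-hand side of $\varphi$ in $D$, we have $s[C]=t[E]$ in every resolved instance of $D$ with respect to $M$. We write $M\dedm\varphi$ if the same holds with MRIs in place of resolved instances. \bx
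\end{definition}

The input of the two {\em deduction problems} consists of the schema, $M$ and $\varphi$. Clearly $M\ded\varphi$ implies $M\dedm\varphi$. In Example \ref{ex:intro}, $m_1$ is deduced in both senses and $m_2$ in neither.

\begin{proposition}\label{prop:ni}
For non-interacting $M$ and arbitrary $\varphi$, $M\ded\varphi$ iff $M\dedm\varphi$, and this can be decided in polynomial time. \bx
\end{proposition}

\section{Undecidability with Two Updates}\label{sec:und}

The smallest departure from non-interacting sets is to allow edges in the MD-graph, but no two consecutive ones. Deduction is already undecidable there.

\begin{theorem}\label{thm:und}
For MDs that use only equality, deciding $M\ded\varphi$ and deciding $M\dedm\varphi$ are both co-r.e.-complete. This remains true under all of the following restrictions together:
\begin{enumerate}
\item[(a)] $M$ has at most thirteen MDs, and $\varphi$ is one of them;
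\item[(b)] the MD-graph has no two consecutive edges, and every chase is stable after two steps;
\item[(c)] all MDs relate the same two predicates or, alternatively, there is only one predicate. \bx
\end{enumerate}
\end{theorem}

We reduce from two-counter machines. Such a machine has a finite set $Q$ of states, an initial state $q_0$, and a halting state $h\neq q_0$. A transition $\tau=(q,j,\mathit{op},q')$ leads from $q$ to $q'$ and acts on counter $j\in\{1,2\}$. It increments the counter, or decrements it if it is positive, or tests that it is zero. Each configuration has at most one successor, and no transition leaves $h$. Whether the run from $(q_0,0,0)$ reaches $h$ is r.e.-complete \cite{Minsky}. By appending an increment and a decrement, we may assume that only decrements enter $h$.

For an increment or decrement $\tau$, let $\mathit{hi}(\tau)$ be the state on the side where the counter is larger, and $\mathit{lo}(\tau)$ the state on the other side. Thus $h$ occurs in transitions only as $\mathit{lo}(\tau)$. The schema is
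\[
R[\,W,X_1,X_2;\ T,V_1,V_2,A,(P_q)_{q\in Q}\,],\qquad
S[\,W,X,Y;\ T,V,A,(E_\tau)_{\tau}\,].
\]
The attributes before the semicolons are unchangeable. {\em Every MD below, including $\varphi$, has the additional conjunct $R[W]=S[W]$ on its left.} For $j=1,2$:
\[
\begin{array}{lrcl}
m_0: & & \to & R[T]\rl S[T]\ \wedge\ R[A]\rl S[A]\\[2pt]
m_1^j: & R[X_j]=S[X] & \to & R[V_j]\rl S[V]\\[2pt]
m_2: & R[W]=S[X] & \to & R[P_{q_0}]\rl S[A]\\[2pt]
m_3: & R[W]=S[T] & \to & \bigwedge_{q\neq h} R[P_q]\rl S[A]\\[2pt]
m_4: & R[T]=S[W] & \to & \bigwedge_{\tau} R[A]\rl S[E_\tau]\\[2pt]
m_5^j: & R[X_j]=S[X]\wedge R[X_{3-j}]=S[Y] & \to & \bigwedge_{\tau} R[P_{\mathit{hi}(\tau)}]\rl S[E_\tau]\\[2pt]
m_6^j: & R[X_j]=S[V]\wedge R[X_{3-j}]=S[Y] & \to & \bigwedge_{\tau} R[P_{\mathit{lo}(\tau)}]\rl S[E_\tau]\\[2pt]
m_7^j: & R[X_j]=S[W]\wedge R[X_{3-j}]=S[Y] & \to & \bigwedge_{\tau} \big(R[P_q]\rl S[E_\tau]\wedge R[P_{q'}]\rl S[E_\tau]\big)
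\end{array}
\]
In $m_4$, $\tau$ ranges over all transitions. In $m_5^j$ and $m_6^j$ it ranges over the increments and decrements of counter $j$. In $m_7^j$ it ranges over the zero tests $(q,j,\mathit{zero},q')$. An MD with an empty right-hand side is omitted. The last member of $M$ is
\[
\varphi:\ R[W]=S[T]\wedge R[T]=S[W]\wedge R[X_1]=S[W]\wedge R[X_2]=S[W]\ \to\ R[P_{q_0}]\rl S[A].
\]

The idea is the following. Suppose $s$ and $t$ satisfy the left-hand side of $\varphi$. The first step gives one value to all positions of the attributes $A$, $E_\tau$ and $P_q$ with $q\ne h$, among the tuples that share their $W$-value. It also makes $V$ a function of $X$, which we read as a predecessor function whose zero is $s[W]$. To undo the match of $s[P_{q_0}]$ and $t[A]$, the second step needs a justification, namely a path of links from $(s,P_{q_0})$ to a different value. Only a $P_h$-position can hold one, and a path to such a position encodes a halting computation.

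\begin{corollary}\label{cor:ax}
Neither $\ded$ nor $\dedm$ has a sound and complete inference system with recursively enumerable derivations. For neither of them is the size of a smallest counterexample bounded by a computable function of $M$ and $\varphi$. \bx
\end{corollary}

The result does not depend on how minimality is measured. If the machine does not halt, no resolved instance violates $\varphi$. If it halts, there is an instance all of whose MRIs violate $\varphi$. So deduction is undecidable for every semantics that selects, for each instance, some resolved instances including at least one MRI. An example is minimality of the set of changed positions under inclusion.

The source of undecidability is condition 2 of Definition \ref{def:step}. Without it, the restriction of a chase to two tuples would again be a chase, and two tuples would suffice to refute $M\ded\varphi$.

\section{Pair-Preserving MDs: Histories and Complexity}\label{sec:pp}

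The reduction compares $R[X_j]$ with several attributes of $S$. In applications, names are usually compared with names and addresses with addresses. Following \cite{BG13a}, we call a set of MDs on two predicates $R$ and $S$ {\em pair-preserving} if the attributes can be named so that all conjuncts have the forms $R[A]\,\theta\,S[A]$ and $R[A]\rl S[A]$. We also allow $R=S$, with conjuncts of these forms. In this section and the next, $M\cup\{\varphi\}$ is pair-preserving. A {\em pair} consists of an $R$-tuple and an $S$-tuple.

Let $U$ be the set of attributes in $M\cup\{\varphi\}$, and let $\Theta$ consist of equality and the operators that occur there. An {\em atom} is an element $(A,\theta)$ of $U\times\Theta$. After splitting right-hand sides, we write an MD as $X\to A$, where $X$ is a set of atoms. When equality is the only operator, we identify atoms with attributes.

A {\em type} is a set of atoms that contains all atoms on $A$ whenever it contains $(A,=)$. The atoms satisfied by a pair form a type, and $\bar X$ denotes the least type containing $X$. For a type $\sigma$, let
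\[
\fire(\sigma)=\{A \mid X\to A\in M \text{ for some } X\subseteq\sigma\},\qquad
\viol(\sigma)=\{A\in\fire(\sigma)\mid (A,=)\notin\sigma\}.
\]
A {\em lazy step} adds to $\sigma$ all atoms on the attributes in $\viol(\sigma)$. At most $|U|$ lazy steps lead to $\cl(\sigma)$, the least type that contains $\sigma$ and has no violation. This is the analogue of attribute closure for FDs.

\subsection{Histories of a pair}

Other tuples can make the values of a pair modifiable, and so destroy or create similarities within the pair. We show that their influence is described exactly by one set of attributes per step.

\begin{definition}\label{def:trace}
For $\Gamma\subseteq U$, write $\sigma\to_\Gamma\sigma'$ if $(A,=)\in\sigma'$ for all $A\in\fire(\sigma)$, and $\sigma$ and $\sigma'$ have the same atoms on every attribute outside $\Gamma$. Let $\Sigma_0$ be the set of all types. For $i\geq1$, let
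\[
\Gamma_i=\bigcup_{\sigma\in\Sigma_{i-1}}\viol(\sigma),\qquad
\Sigma_i=\{\sigma'\mid \sigma\to_{\Gamma_i}\sigma'\text{ for some }\sigma\in\Sigma_{i-1}\}.
\]
A {\em trace} of length $n$ is a sequence of types $\sigma_0\to_{\Gamma_1}\sigma_1\to_{\Gamma_2}\cdots\to_{\Gamma_n}\sigma_n$. \bx
\end{definition}

\begin{theorem}\label{thm:trace}
Let $M\cup\{\varphi\}$ be pair-preserving, with $\varphi=X\to A$.
\begin{enumerate}
\item[(a)] The types of any pair along any chase form a trace.
\item[(b)] Let $\sigma_0,\dots,\sigma_n$ be a trace with $\viol(\sigma_n)=\emptyset$. Under some interpretation there is a chase, ending in a stable instance, along which some pair has the types $\sigma_0,\dots,\sigma_n,\sigma_n,\dots,\sigma_n$.
\end{enumerate}
Hence $M\ded\varphi$ fails iff some trace has $X\subseteq\sigma_0$, $\viol(\sigma_n)=\emptyset$ and $(A,=)\notin\sigma_n$. \bx
\end{theorem}

\begin{example}\label{ex:vac}
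Let $M=\{K\to A,\ G\to B,\ AB\to A\}$, with equality. Then $\Gamma_1=\{A,B\}$. No type in $\Sigma_1$ has a violation, so $\Gamma_i=\emptyset$ for $i\ge2$. A trace with $A,B\in\sigma_0$ has $A\in\sigma_1$ and never changes afterwards. Thus $M\ded AB\to A$. \bx
\end{example}

\subsection{A closure formula}

Let $F(\sigma)$ consist of the atoms of $\sigma$ on unchangeable attributes and all atoms on the attributes in $\fire(\sigma)$. These are the atoms that hold after one step however the other tuples interfere. Call an MD $X\to A$ {\em vacuous} if $(A,=)\in X$. An MD that matches an attribute which it tests only for similarity is not vacuous.

\begin{theorem}\label{thm:closure}
Let $M\cup\{X\to A\}$ be pair-preserving, and suppose $M$ has no vacuous MD. Then
\[
M\ded X\to A\quad\text{iff}\quad (A,=)\in\cl(F^k(\bar X))\ \text{ for all }k\geq0. \tag*{$\Box$}
\]
\end{theorem}

The condition for $k=0$ is the familiar closure test. The hypothesis on $M$ is needed, since $F^2(\{A,B\})=\emptyset$ in Example \ref{ex:vac}.

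\begin{corollary}\label{cor:easy}
Under the hypotheses of Theorem \ref{thm:closure}:
\begin{enumerate}
\item[(a)] If $M$ is acyclic, then $M\ded X\to A$ iff $(A,=)\in\cl(X^\circ)$, where $X^\circ$ consists of the atoms of $\bar X$ on unchangeable attributes.
\item[(b)] $M\ded m$ holds for all $m\in M$ iff $(B,=)\in\cl(F^2(\bar Y))$ for all $Y\to B\in M$. In that case, $M\ded X\to A$ iff $(A,=)\in\cl(F(\bar X))$.
\end{enumerate}
These conditions can be checked in polynomial time. \bx
\end{corollary}

\begin{example}
By (a), $\{\mathit{Email}\to\mathit{Name},\ \mathit{Name},\mathit{Phone}\to\mathit{City}\}$ guarantees $\mathit{Email},\mathit{Phone}\to\mathit{City}$. The guarantee is lost when $\mathit{SSN}\to\mathit{Phone}$ is added, so deduction is not monotone in $M$. By (b), adding $\mathit{City}\to\mathit{Phone}$ to Example \ref{ex:intro} gives a set that guarantees all three of its members. \bx
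\end{example}

\subsection{Complexity of deduction}

\begin{theorem}\label{thm:pspace}
Deciding $M\ded\varphi$ for pair-preserving $M\cup\{\varphi\}$ is PSPACE-complete. It is PSPACE-hard even if only equality is used, $M$ has no vacuous MD, and $\varphi\in M$. \bx
\end{theorem}

The upper bound comes from Theorem \ref{thm:trace}, so it also covers vacuous MDs.

\section{The MRI Connection}\label{sec:mri}

The resolved instance built for Theorem \ref{thm:trace}(b) need not be minimal. Under a mild condition, tuples can be added so that every MRI separates the two values in question. For a changeable attribute $B$, let $\nu_B$ be the type consisting of all atoms except $(B,=)$. It describes two tuples that differ only in $B$ and are similar there under every similarity operator.

\begin{definition}
A pair-preserving set $M$ {\em merges near-duplicates} if $M\ded\nu_B\to A$ for all changeable attributes $A$ and $B$. \bx
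\end{definition}

\begin{theorem}\label{thm:mri}
If $M\cup\{\varphi\}$ is pair-preserving and $M$ merges near-duplicates, then $M\dedm\varphi$ iff $M\ded\varphi$. \bx
\end{theorem}

\begin{corollary}\label{cor:mri}
A pair-preserving set merges near-duplicates if it is acyclic, or if it tests no changeable attribute for equality. Deciding $M\dedm\varphi$, for pair-preserving $M\cup\{\varphi\}$ such that $M$ merges near-duplicates, is PSPACE-complete. It is in polynomial time when $M$ is acyclic. \bx
\end{corollary}

\section{Conclusions}\label{sec:con}

Forbidding unjustified changes makes the fate of two tuples depend on what other tuples exist. We have shown that this makes deduction of MDs undecidable as soon as two updates interact. Pair-preserving MDs remain decidable over resolved instances, whatever their cycles, because the influence of the rest of the database is captured by the sets $\Gamma_i$.

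We leave three questions open. We do not know whether $\dedm$ and $\ded$ coincide for all pair-preserving sets. Theorem \ref{thm:und} concerns one given member of $M$, and we have not determined whether it is decidable, for unrestricted MDs, that all members are deduced. Finally, our upper bounds quantify over all interpretations. The deductions they establish are valid for a fixed operator such as edit distance, but such an operator may validate further ones.

\appendix

\section{Auxiliary Results and Proofs}

\pf{Proposition \ref{prop:ni}}
We define polynomially many {\em candidate} instances. The first has two tuples $s,t$ that satisfy the left-hand side of $\varphi$. Let $p,p'$ be the positions that $\varphi$ matches. The others are obtained as follows. Choose $m\in M$, a pair of attributes matched by $m$, and a way of placing $p$ or $p'$ at one end of that pair. Add a third tuple for the other end, and impose the left-hand side of $m$ as well. In each candidate, values are equal or similar only when the imposed conditions force it.

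Call a candidate {\em bad} if $p$ and $p'$ lie in different components and, in addition, they hold different values or one of them has a link. This can be tested in polynomial time. We show that a bad candidate exists if $M\ded\varphi$ fails, and that $M\dedm\varphi$ fails if a bad candidate exists.

Let $D$ be a counterexample to $M\ded\varphi$. Links never change, so the two positions that end with different values lie in different components of $D$. If neither has a link, their values already differ in $D$; in this case take the first candidate. Otherwise take the candidate that describes one of their links. It maps into $D$ preserving equalities and similarities, and hence links. So it is bad.

Now take a bad candidate. If neither $p$ nor $p'$ has a link, they keep their different values in every MRI. Otherwise, say $p$ has a link. Add many copies of the tuple of $p$, with the same unchangeable values. Give them one new value $z$ in the place of $p$, and distinct new values in their other changeable positions. The copies of $p$ are linked to a neighbour of $p$. Mapping the copies to the original preserves links, so $p$ and $p'$ remain in different components. With enough copies, $z$ is the unique most frequent value in the component of $p$, and it does not occur in that of $p'$. Every MRI therefore separates $p$ and $p'$. \bx

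\medskip
In the next three lemmas, $M$ and $\varphi$ are those of Section \ref{sec:und}.

\begin{lemma}\label{lem:two}
The MD-graph of $M$ has no two consecutive edges. If $D\mapsto D_1\mapsto D_2$, then $D_2$ is stable.
\end{lemma}

\noindent{\em Proof}: The only changeable attributes on left-hand sides are $R[T]$, $S[T]$ and $S[V]$. They are matched only by $m_0$ and the $m_1^j$, whose left-hand sides are unchangeable. This gives the first claim.

The positions of $T,V,V_1,V_2$ are linked only among themselves, by links that never change. Their components are constant from $D_1$ on, so they keep their values. Hence $D_1$ and $D_2$ have the same links, and $D_2$ is stable. \bx

\begin{lemma}\label{lem:sound}
If the machine does not reach $h$, then $M\ded\varphi$.
\end{lemma}

\noindent{\em Proof}: Let $s,t$ satisfy the left-hand side of $\varphi$ in $D$, and let $D\mapsto D_1\mapsto D_2$. A stable instance steps only to itself, so by Lemma \ref{lem:two} it suffices to show $s[P_{q_0}]=t[A]$ in $D_2$. Put $w=s[W]$. Links join only tuples with the same $W$-value, so we disregard all tuples whose $W$-value is not $w$.

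By $m_0$, the $A$-positions are connected in every instance of the chase, and so are the $T$-positions. In $D$ we have $s[T]=t[T]=w$. So $m_3$ links every $P_q$-position with $q\neq h$ to $(t,A)$, and $m_4$ links every $E_\tau$-position to $(s,A)$. Hence there is a value $c$ such that
\begin{equation}\label{eq:c}
\text{in $D_1$, all positions of $A$, of the $E_\tau$, and of the $P_q$ with $q\neq h$ hold $c$.}
\end{equation}
All $T$-positions also hold a common value in $D_1$. If it is $w$, then $m_3$ links $(s,P_{q_0})$ and $(t,A)$ in $D_1$, and we are done. If some $S$-tuple $e$ has $e[X]=w$, then $m_2$ links $(s,P_{q_0})$ to $(e,A)$, and we are done again.

Assume neither happens. Then $m_2,m_3,m_4$ and $\varphi$ produce no link in $D_1$. The component of $(t,A)$ consists of the $A$-positions. It is constant by (\ref{eq:c}), so $t[A]=c$ in $D_2$. Let $\mathcal C$ be the component of $(s,P_{q_0})$ in $D_1$. Its links come from the $m_5^j,m_6^j,m_7^j$, and each joins a $P_q$-position to an $E_\tau$-position. We show that $\mathcal C$ has no $P_h$-position. Then it is constant by (\ref{eq:c}), and $s[P_{q_0}]=c$ in $D_2$, as required.

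Define a partial function $f$ as follows. If $x=e[X]$ for some $S$-tuple $e$, and $x$ is the $X_1$- or $X_2$-value of some $R$-tuple, let $f(x)$ be the value of $e[V]$ in $D_1$. By the $m_1^j$, this does not depend on the choice of $e$. Since $f(w)$ is undefined, there is for each $x$ at most one $n\ge 0$ with $f^n(x)=w$. We denote it by $|x|$ when it exists. If $f(x)$ is defined, then $|x|$ exists iff $|f(x)|$ does, and in that case $|x|=|f(x)|+1$.

Say that $(u,P_q)$ {\em represents} the configuration $(q,|u[X_1]|,|u[X_2]|)$ if both numbers exist. The position $(s,P_{q_0})$ represents $(q_0,0,0)$. Suppose $(u,P_q)$ represents a configuration, and $(u,P_q)$ and $(v,P_r)$ are both linked to $(e,E_\tau)$ in $D_1$. Let $\tau$ act on counter $j$. Then $u[X_{3-j}]=e[Y]=v[X_{3-j}]$, and there are three cases.
\begin{itemize}
\item $\tau$ is a zero test. Then $u[X_j]=v[X_j]=w$, and $q$ and $r$ are states of $\tau$.
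\item Both links come from $m_5^j$, or both come from $m_6^j$. Then $u[X_j]=v[X_j]$ and $q=r$.
\item One link comes from each. The position linked by $m_5^j$ has state $\mathit{hi}(\tau)$ and $X_j$-value $e[X]$, so $f(e[X])$ is defined. The other has state $\mathit{lo}(\tau)$ and $X_j$-value $f(e[X])$.
\end{itemize}
In each case $(v,P_r)$ represents the same configuration as $(u,P_q)$, or its successor, or a predecessor of it. The machine is deterministic and no transition leaves $h$. So if one configuration is the successor of another, either both lead to $h$ or neither does. By induction along paths, every $P_q$-position of $\mathcal C$ represents a configuration that does not lead to $h$. In particular $q\neq h$. \bx

\begin{lemma}\label{lem:complete}
If the machine reaches $h$, there are an instance $D$ and tuples $s,t$ satisfying the left-hand side of $\varphi$ such that $s[P_{q_0}]\neq t[A]$ in every MRI of $D$.
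\end{lemma}

\noindent{\em Proof}: Let $N\geq1$ bound the counters in the run. All tuples of $D$ have $W=0$. There are
\begin{itemize}
\item $R$-tuples $r_{a,b}$ with $X_1=a$ and $X_2=b$, for $0\le a,b\le N$;
\item $S$-tuples $e_{x,y}$ with $X=x$ and $Y=y$, for $1\le x\le N$ and $0\le y\le N$;
\item $L$ {\em extra} $R$-tuples with $X_1=X_2=0$.
\end{itemize}
Let $s=r_{0,0}$ and $t=e_{1,0}$, and set $s[T]=t[T]=0$. Take two new values $\alpha\ne\beta$. All $A$-positions hold $\alpha$, and all $P_{q_0}$- and $P_h$-positions hold $\beta$. Every remaining position holds a new value of its own. Then $s,t$ satisfy the left-hand side of $\varphi$.

We first exhibit one chase. The components of $D$ with more than one position are the following, and none is constant:
\begin{itemize}
\item the $T$-positions, to which we give $\alpha$;
\item for each $1\le x\le N$, the component of the positions $(e_{x,y},V)$, to which we give $x-1$;
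\item the positions listed in (\ref{eq:c}), to which we give $\alpha$.
\end{itemize}
The $P_h$-positions have no link in $D$, because only the $m_6^j$ match $P_h$ and all $V$-values are new. They keep $\beta$.

In the resulting instance $D_1$, the $A$-positions form a constant component. Each step of the run gives a path of two links between the corresponding positions $(r_{a,b},P_q)$. It passes through $(e_{x,y},E_\tau)$, where $y$ is the value of the other counter, and $x$ is the larger value of the affected counter, or $x=1$ for a zero test. So the component of $(s,P_{q_0})$ contains a $P_h$-position and is not constant. It also contains the $P_{q_0}$-positions of the extra tuples, which have the same neighbours as $(s,P_{q_0})$. In the second step we give $\beta$ to every non-constant component. The result is a resolved instance in which each extra tuple has its original values in $A,P_{q_0},P_h,V_1,V_2$. Not counting the attributes $W,X_1,X_2,X,Y$, at least $5L$ positions hold their original values.

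Now let $D'$ be any resolved instance of $D$. On each of the attributes $T$, $A$ and $P_q$ with $q\neq h$, the tuple $s$ and the extra tuples agree after the first step, and their positions then have the same neighbours. So they also agree on these attributes in $D'$. Suppose $s[P_{q_0}]=t[A]$ in $D'$. Since $t[A]=s[A]$ by $m_0$, each extra tuple has lost its original value in $A$ or in $P_{q_0}$. On each of $T$ and the $P_q$ with $q\notin\{q_0,h\}$, at most one extra tuple has its original value. Counting as before, at most $4L+|Q|+n_0$ positions hold their original values, where $n_0$ is the number of positions outside the extra tuples. For $L>|Q|+n_0$, the instance $D'$ is not an MRI. \bx

\pf{Theorem \ref{thm:und}}
By Lemmas \ref{lem:sound} and \ref{lem:complete}, each of $M\ded\varphi$ and $M\dedm\varphi$ holds iff the machine does not reach $h$. Restrictions (a) and (b) hold by construction and by Lemma \ref{lem:two}.

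To use one predicate, rename the attributes of $R$ and $S$ apart and place them side by side. A tuple then has an $R$-half and an $S$-half. An instance has the same positions and links as the two-predicate instance formed by these halves, so Lemma \ref{lem:sound} carries over. For Lemma \ref{lem:complete}, first pad the smaller relation with tuples that have distinct new $W$-values. They have no links.

For the upper bound, note that with equality alone, steps are invariant under permutations of the domain. Up to permutations that fix the values of $D$, there are finitely many instances with the tuple identifiers of $D$. Thus the resolved instances and the MRIs of $D$ can be computed up to such permutations, and counterexamples can be enumerated. \bx

\pf{Corollary \ref{cor:ax}}
Such a system would make a co-r.e.-complete set recursively enumerable. Such a bound would make it decidable, by the last paragraph of the preceding proof. \bx

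\pf{Theorem \ref{thm:trace}}
(a) We use induction on the length of the chase $D_0\mapsto\cdots\mapsto D_n$, for all pairs at once. Suppose the types in $D_{i-1}$ belong to $\Sigma_{i-1}$. If an $A$-position changes in step $i$, its component contains a link between different values. So some pair violates $A$ in $D_{i-1}$, and $A\in\Gamma_i$. Together with condition 1 of Definition \ref{def:step}, this shows that the types of each pair in $D_{i-1}$ and $D_i$ are related by $\to_{\Gamma_i}$.

(b) A trace can always be prolonged by a lazy step, since $\viol(\sigma)\subseteq\Gamma_i$ for $\sigma\in\Sigma_{i-1}$. Let $J$ be the finite set of all traces of length $n$, each prolonged by $|U|$ lazy steps. Write $\sigma^j_0,\dots,\sigma^j_{n'}$ for $j\in J$, where $n'=n+|U|$. No $\sigma^j_{n'}$ has a violation. Put
\[
\Lambda_i=\bigcup_{j\in J}\viol(\sigma^j_{i-1}).
\]
For $i\le n$, every type in $\Sigma_{i-1}$ occurs as some $\sigma^j_{i-1}$, so $\Lambda_i=\Gamma_i$. For $i>n$ all steps are lazy. In both cases,
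\begin{equation}\label{eq:lam}
\sigma^j_{i-1}\text{ and }\sigma^j_i\text{ have the same atoms on every attribute outside }\Lambda_i .
\end{equation}

We define instances $D_0,\dots,D_{n'}$. Each relation has one tuple for every subset $x\subseteq J$. In $D_i$, its value for $B$ is
\[
\big(B,\ \ell,\ \{j\in x\mid (B,=)\notin\sigma^j_\ell\}\big),
\]
where $\ell$ is the largest index with $1\le\ell\le i$ and $B\in\Lambda_\ell$, or $\ell=0$ if there is none. For a similarity operator $\theta$, let $(B,\ell,y)$ and $(B,\ell,y')$ be $\theta$-similar iff $(B,\theta)\in\sigma^j_\ell$ for all $j$ in the symmetric difference $y\triangle y'$. No other distinct values are similar. This is an interpretation. By (\ref{eq:lam}), $\sigma^j_\ell$ and $\sigma^j_i$ agree on $B$. Also, a type that contains $(B,=)$ contains all atoms on $B$. Therefore
\begin{equation}\label{eq:prod}
\text{the type of the pair $(x,x')$ in $D_i$ is }\bigcap_{j\in x\triangle x'}\sigma^j_i,
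\end{equation}
where the empty intersection is the set of all atoms.

We check that $D_{i-1}\mapsto D_i$. If $(x,B)$ and $(x',B)$ are linked in $D_{i-1}$, then by (\ref{eq:prod}) $B\in\fire(\sigma^j_{i-1})$ for all $j\in x\triangle x'$. So $(B,=)\in\sigma^j_i$ for these $j$, and the two values are equal in $D_i$. If a position $(x,B)$ changes, then $B\in\Lambda_i$, so $B\in\viol(\sigma^j_{i-1})$ for some $j$. The tuples $x$ and $x\triangle\{j\}$ have type $\sigma^j_{i-1}$. Thus $(x,B)$ is linked to a position with a different value, and its component is not constant.

The instance $D_{n'}$ is stable, because an intersection of types without violations has none. If $j$ is the given trace, the $R$-tuple $\emptyset$ and the $S$-tuple $\{j\}$ have the required types. The last assertion of the theorem follows from (a) and (b). \bx

\begin{lemma}\label{lem:fall}
If $M$ is pair-preserving and has no vacuous MD, then $\sigma,F(\sigma),\dots,F^i(\sigma)$ is a trace for every type $\sigma$ and every $i$.
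\end{lemma}

\noindent{\em Proof}: We use induction on $i$, for all $\sigma$ at once. Write $\sigma_k=F^k(\sigma)$. We must show that every attribute $A$ on which $\sigma_{i-1}$ and $\sigma_i$ differ lies in $\Gamma_i$. Such an attribute is changeable. If $X\to A\in M$, then $A\in\viol(\bar X)$. So $\Gamma_1$ contains all changeable attributes, which settles $i=1$.

Let $i\geq2$. Each of $\sigma_{i-1}$ and $\sigma_i$ contains all atoms on $A$ or none. If $\sigma_i$ contains them, then $A\in\viol(\sigma_{i-1})$. By induction $\sigma_{i-1}\in\Sigma_{i-1}$, so $A\in\Gamma_i$.

Otherwise $\sigma_{i-1}$ contains them, so $X\subseteq\sigma_{i-2}$ for some $X\to A\in M$. Put $\rho=\sigma_i\cup\bar X$. By induction, both $\sigma_0,\dots,\sigma_{i-1}$ and $\sigma_1,\dots,\sigma_i$ are traces of length $i-1$. Hence $\sigma_{i-1}\in\Sigma_{i-2}$, and the three types $\sigma_{i-2},\sigma_{i-1},\sigma_i$ agree outside $\Gamma_{i-1}$. Since $\bar X\subseteq\sigma_{i-2}$, the type $\rho$ agrees with them there too. As $\rho\supseteq F(\sigma_{i-1})$, we get $\sigma_{i-1}\to_{\Gamma_{i-1}}\rho$, and so $\rho\in\Sigma_{i-1}$. Now $A\in\fire(\rho)$, and $(A,=)$ belongs neither to $\sigma_i$ nor to $\bar X$. Thus $A\in\viol(\rho)\subseteq\Gamma_i$. \bx

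\pf{Theorem \ref{thm:closure}}
The map $F$ is monotone, and the $\Gamma_i$ contain only changeable attributes. So a trace with $X\subseteq\sigma_0$ has $F^i(\bar X)\subseteq\sigma_i$ for all $i$. If $\viol(\sigma_n)=\emptyset$, then $\cl(F^n(\bar X))\subseteq\sigma_n$. Conversely, for each $k$, Lemma \ref{lem:fall} followed by lazy steps gives a trace from $\bar X$ to $\cl(F^k(\bar X))$. Both directions now follow from Theorem \ref{thm:trace}. \bx

\pf{Corollary \ref{cor:easy}}
(a) We have $X^\circ\subseteq F^k(\bar X)$ for all $k$, which gives one direction. Since $M$ is acyclic, the attributes can be ordered so that in each MD those on the left precede the one on the right. By induction along this order, $F^k(\sigma)$ depends only on the unchangeable atoms of $\sigma$ once $k\geq|U|$. For such $k$, $F^k(\bar X)=F^k(X^\circ)\subseteq\cl(X^\circ)$. This gives the other direction.

(b) The condition is necessary by Theorem \ref{thm:closure} with $k=2$. Suppose it holds. By monotonicity, $F(\sigma)\subseteq\cl(F^2(\sigma))$ for every type $\sigma$. Also $F(\rho)\subseteq\cl(\rho)$ for every type $\rho$. Hence $\cl(F^k(\sigma))=\cl(F(\sigma))\subseteq\cl(\sigma)$ for all $k\geq1$. By Theorem \ref{thm:closure}, $M\ded X\to A$ iff $(A,=)\in\cl(F(\bar X))$. Every member of $M$ passes this test. \bx

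\pf{Theorem \ref{thm:pspace}}
{\em Membership.} Let $K\le 2^{|U||\Theta|}$ be the number of types. The map from $\Sigma_{i-1}$ to $\Sigma_i$ is monotone and does not depend on $i$, and $\Sigma_1\subseteq\Sigma_0$. So the $\Sigma_i$ and the $\Gamma_i$ decrease, and $\Gamma_i=\Gamma_{K+1}$ for all $i>K$.

We compute $\Gamma_1,\dots,\Gamma_{K+1}$ in turn. The part computed so far is stored by recording, in binary, the index at which each attribute has dropped out. To decide whether $B\in\Gamma_{i+1}$, guess a trace of length $i$, one type at a time, and test whether its last type violates $B$. By Savitch's theorem \cite{Pap}, this can be done deterministically in polynomial space. Finally, search in the same way for a trace as in the last assertion of Theorem \ref{thm:trace}, with a step counter that stops at $K+1$.

{\em Hardness.} Fix a deterministic one-tape machine that works within the cells of its input, always halts, and accepts a PSPACE-complete language \cite{Pap}. A configuration is a word of length $n$ over a fixed alphabet, with the state attached to the scanned symbol. The next symbol of cell $i$ is determined by its {\em window}, the symbols of those cells among $i-1,i,i+1$ that exist. Let an accepting configuration be its own successor.

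We use only equality. The attributes are $\mathit{Acc}$, $Z$, $Z'$, and $(b,i,a)$ for each parity $b\in\{0,1\}$, cell $i$ and symbol $a$. Let $X_0$ be the set of attributes of parity $0$ that describes the initial configuration. The set $M$ has the following MDs:
\begin{itemize}
\item $Y\to(1-b,i,a)$, whenever $Y$ describes with parity $b$ a possible window of cell $i$ that does not contain the rejecting state, and $a$ is the resulting symbol;
\item $(b,i,a)\to\mathit{Acc}$, whenever $a$ contains the accepting state;
\item $Z'\to Z$, and $Z\to B$ for every attribute $B\neq Z$;
\item $\varphi=X_0\to\mathit{Acc}$.
\end{itemize}
This set has polynomial size and no vacuous MD, and all attributes are changeable. As long as the machine has not rejected, $F^k(X_0)\setminus\{\mathit{Acc}\}$ describes its $k$th configuration with parity $k\bmod 2$.

If the machine accepts, then $\mathit{Acc}\in F^k(X_0)$ for all large $k$. The sets $\cl(F^k(X_0))$ decrease with $k$, so all of them contain $\mathit{Acc}$. If it rejects, the scanned cell has no attribute in the next iterate. A cell without an attribute leaves itself and its neighbours without one in the following iterate. So $F^k(X_0)=\emptyset$ for large $k$, and $\cl(\emptyset)=\emptyset$. By Theorem \ref{thm:closure}, $M\ded\varphi$ iff the machine accepts. \bx

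\pf{Theorem \ref{thm:mri}}
Let $\varphi=X\to A$, and suppose $M\ded\varphi$ fails. If $A$ is unchangeable, the two $A$-values differ in every resolved instance of the counterexample, and so in its MRIs. Assume $A$ is changeable.

Each changeable $B$ is matched by some non-vacuous MD. Otherwise no $B$-position would ever change, contradicting $M\ded\nu_B\to B$. Hence $B\in\viol(\nu_B)$, and $\Gamma_1$ is the set of all changeable attributes.

Take a trace of length $n\geq1$ as in the last assertion of Theorem \ref{thm:trace}. From each $\sigma_i$ with $i\geq1$ and $(A,=)\notin\sigma_i$, delete all atoms on $A$. The result is still such a trace: no equality is lost, no new MD fires, and the only step that can acquire a change is the first, where $A\in\Gamma_1$. Let $D_0\mapsto\cdots\mapsto D_{n'}$ and the pair $s,t$ be as constructed for it in the proof of Theorem \ref{thm:trace}(b). The final $A$-values $a_s$ and $a_t$ of $s$ and $t$ are dissimilar under every operator. Since $\Lambda_1=\Gamma_1$, no value of a changeable attribute in $D_0$ occurs in a later instance.

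{\em Adding two grids.} Let $L\geq2$. For $r\in\{s,t\}$ and each changeable $B$, form a list of $L$ entries. The first is the value $r[B]$ in $D_0$. For $B\neq A$ the others are distinct new values, and for $B=A$ they are all $a_r$. Declare the entries of each list similar to each other under all similarity operators. This does not affect $D_0,\dots,D_{n'}$.

For each way of picking one entry from each list of $r$, add to each relation a tuple with these values and with the unchangeable values of $r$. These tuples form the {\em grid} of $r$. Each grid has the same number $G\geq L$ of tuples. Let $D^+$ be the enlarged instance.

{\em A resolved instance of $D^+$.} The {\em image} of a tuple in the grid of $r$ is the tuple of $D_0$ that lies in the same relation and is indexed by the same subset of $J$ as $r$. A tuple of $D_0$ is its own image. An entry of a list of $r$ other than the first is similar to no value of $D^+$ outside that list. Therefore the type of any pair in $D^+$ is contained in the type of its image.

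In the first step, give every tuple the values that its image has in $D_1$. Condition 1 of Definition \ref{def:step} holds by the containment of types. The old positions that change still lie in non-constant components. For each changeable $B$, every grid tuple forms a pair of type $\nu_B$ with another one, so its $B$-position lies in a non-constant component as well. Thus condition 2 holds. From then on the grid tuples are duplicates of their images and can follow them. We reach a resolved instance in which the two grids hold $a_s$ and $a_t$ in $A$. In it, at least $2G(1-1/L)$ changeable positions have their original values.

{\em Comparing costs.} Let $D'$ be any resolved instance of $D^+$. Since $M$ merges near-duplicates, $r$ and all tuples of its grid agree in $D'$ on every changeable attribute. Suppose $s[A]=t[A]$ in $D'$. Then at most $G$ of the $A$-positions in the two grids have their original values. For each other changeable attribute, at most $2G/L$ grid positions do. In total, at most $G+2|U|G/L+n_0$ changeable positions have their original values, where $n_0$ is the number of positions of $D_0$. For large $L$ this is less than $2G(1-1/L)$, so $D'$ is not an MRI. Hence $M\dedm\varphi$ fails. The other implication is immediate. \bx

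\pf{Corollary \ref{cor:mri}}
In both cases of the first claim, $M$ has no vacuous MD. If $M$ is acyclic, then $\nu_B^\circ$ contains all unchangeable atoms, and $\cl(\nu_B^\circ)$ contains all atoms, by induction along the order used for Corollary \ref{cor:easy}(a). That corollary then applies. If no changeable attribute is tested for equality, then $\nu_B$ satisfies every left-hand side. So $\cl(\nu_B)$ and all $F^k(\nu_B)$ with $k\geq1$ contain all atoms, and Theorem \ref{thm:closure} applies.

The upper bounds follow from Theorems \ref{thm:pspace} and \ref{thm:mri} and Corollary \ref{cor:easy}(a). For hardness, consider the set $M$ in the proof of Theorem \ref{thm:pspace}. Each $\nu_B$ contains $Z$ or $Z'$, and hence so does each $F^k(\nu_B)$. The closure of such a type contains all attributes. By Theorem \ref{thm:closure}, $M$ merges near-duplicates, and Theorem \ref{thm:mri} transfers the lower bound. \bx

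\end{document}
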